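# A sharp complexity threshold for maximum hands-off control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex penalties have been proposed for maximum hands-off control because the $L^1$ approximation can miss the sparsest input. This paper determines how much a polynomial-time method can gain over that approximation in the worst case. For discrete-time linear systems with rational data, bounded inputs and a fixed state dimension $n\ge2$, an $\ell^1$ optimal vertex has up to $n-1$ more nonzero entries than necessary. We give an algorithm that reaches the target exactly with at most $\lfloor n/2\rfloor$ more, and prove that guaranteeing $\lfloor n/2\rfloor-1$ is NP-hard. The running time is polynomial in the number of steps and the data length, with a degree that grows rapidly with $n$. The lower bound comes from one plant: for $\ddot y+\dot y=u$, with the sampling and the initial state as data, global minimization is NP-hard for the $\ell^0$ norm and for each of the usual concave penalties. In contrast, every feasible continuous-time problem with rational data can be solved, up to an error $\varepsilon$ in the control and the initial state, in time polynomial in the data length, $\|A\|T$ and $\log(1/\varepsilon)$. The initial state needs no perturbation when the number of inputs or of states is fixed.

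## I. Introduction

Finding the sparsest solution of a linear equation is NP-hard [1]. The usual remedy replaces the $\ell^0$ norm by the $\ell^1$ norm. Concave penalties follow the $\ell^0$ norm more closely, but for general matrices they can be NP-hard to minimize as well [2].

In control theory, the input of shortest support that performs a given transfer is called the *maximum hands-off control* [3]. It coincides with the $L^1$ optimal control under a normality assumption. Without normality, only some of the $L^1$ optimal controls need be sparsest [4]. The work closest to this paper is that of Ikeda [5], who proved that a class of non-convex penalties gives exactly the maximum hands-off controls of every continuous-time linear system. He then discretized time and applied the difference of convex functions (DC) algorithm, which seeks a stationary point. Improving the algorithm and selecting the penalty were left open. The survey [6] also presents non-convex surrogates as a remedy when the $L^1$ approximation fails.

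This raises two questions. Can some penalty make the discretized problem efficiently solvable? How much can any efficient method gain over the $\ell^1$ method? General hardness results do not answer them, because the constraint matrix of a control problem has only $n$ rows and is generated by the powers of one matrix. For *unstructured* matrices with $n$ rows and box constraints, Bruckmeier, Hunkenschröder and Weismantel [7] proved NP-hardness for $n=2$ and gave an exact pseudo-polynomial algorithm for fixed $n$. Their vertex argument bounds the loss of the $\ell^1$ method by $n-1$ entries. We know of no earlier polynomial-time guarantee below $n-1$.

The main result of this paper is that, for each fixed $n\ge2$, the smallest loss that can be guaranteed in polynomial time is exactly $\lfloor n/2\rfloor$, unless $\mathrm P=\mathrm{NP}$. Thus the worst-case loss of the convex method can be roughly halved, and no further gain is possible. It is also proved that the discretized problem of [5] is NP-hard for a single second-order plant, with every penalty listed there. Finally, a method without a time grid is shown to approximate a global solution of the continuous-time problem, for a nearby initial state, in time polynomial in the data length, $\|A\|T$ and the number of requested digits. It needs neither normality nor controllability.

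Section II states the problems. Section III proves the hardness and the threshold, and presents the continuous-time method. Section IV works out two examples, and Section V gives conclusions.

### Notations

For a vector, $\|z\|_{\ell^0}$ is the number of nonzero entries and $\|z\|$ is the maximum norm. For a matrix, $\|\cdot\|$ is the induced norm. For a signal, $\|u\|_{L^0}$ is the sum over $j$ of the Lebesgue measures of $\{t:u_j(t)\ne0\}$. A vector, a function, or the coefficient list of a polynomial is *binary* if its values lie in $\{0,1\}$. The reversal of a polynomial $g$ is $g^*(\zeta)\triangleq\zeta^{\deg g}g(1/\zeta)$. Auxiliary symbols are local to each subsection.

## II. Setting of Problems

### A. Maximum Hands-off Control

Consider
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m.\tag{1}$$
An input is *feasible* if it takes values in $[-1,1]^m$ and steers $x(0)=x_0$ to $x(T)=0$.

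**Problem 1 (maximum hands-off control).** Minimize $\|u\|_{L^0}$ over the feasible inputs.

### B. Discretized Problems

Holding the input constant on $N$ equal intervals gives a system
$$x[k+1]=A_dx[k]+B_du[k],\qquad k=0,\dots,N-1.$$
As in [5], write $u[k]=v[k]-w[k]$ with $v[k],w[k]\in[0,1]^m$, and collect these variables in $z\in\mathbb R^M$, where $M=2mN$. Feasibility becomes
$$\Phi z=b,\qquad z\in[0,1]^M.\tag{2}$$
Here $b=-A_d^Nx_0$, and the columns $a_1,\dots,a_M\in\mathbb R^n$ of $\Phi$ are those of $\pm A_d^{N-1-k}B_d$.

**Problem 2 (discretized problem).** Minimize $J(z)\triangleq\sum_k\psi(z_k)$ subject to (2).

**Assumption 1.** The function $\psi$ is concave on $[0,1]$, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(1/2)>1/2$. There is $C\ge0$ such that $\psi(y)\le1+C(1-y)$ on $[0,1]$.

**Remark 1.** After division by $\psi(1)$, Assumption 1 covers all six examples in [5]: the $L^p$, minimax concave, smoothly clipped absolute deviation, log-sum, capped $L^1$ and $L^1/L^2$ penalties. It also covers $J=\|\cdot\|_{\ell^0}$.

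In complexity statements, $A_d,B_d,x_0$ are rational and $N$ is written in unary. Let $\mathrm{OPT}$ be the minimum of $\|z\|_{\ell^0}$ subject to (2). This is the least possible number of nonzero input values. The *excess* of a feasible $z$ is $\|z\|_{\ell^0}-\mathrm{OPT}$. The benchmark is the following known bound.

**Proposition 1 (cf. [7]).** A vertex of (2) that minimizes $\sum_kz_k$ has excess at most $n-1$.

*Proof.* The sum of its entries is at most $\mathrm{OPT}$, and at most $n$ entries are fractional. If none is fractional, the excess is zero. Otherwise at most $\mathrm{OPT}-1$ entries equal one. ∎

Section IV shows that this bound is attained.

## III. Analysis and Computation

### A. Hardness of the Non-convex Problems

Consider a vehicle with linear drag, $\ddot y+\dot y=u$, sampled with period $\Delta$. Put $\rho=e^\Delta$. In the coordinates $(y+\dot y)/\Delta$ and $\dot y/(1-e^{-\Delta})$, the sampled system is
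$$A_d=\begin{bmatrix}1&0\\0&1/\rho\end{bmatrix},\qquad B_d=\begin{bmatrix}1\\1\end{bmatrix}.\tag{3}$$
Identify an input with the polynomial $u(\zeta)=\sum_{k<N}u[k]\zeta^k$. The terminal condition prescribes the two numbers $u(1)$ and $u(\rho)$, and $x_0$ can be chosen to give them any values. We encode a graph in the single number $\rho$.

Take a triangle-free graph with vertices $1,\dots,\nu$ and at least one edge, and an integer $\kappa\in[1,\nu]$. Deciding whether there is an independent set of size $\kappa$ is NP-complete [8]. Number the edges $e=1,2,\dots$. Choose greedily positive integers $c_1<c_2<\cdots$ such that, for integers $k_i$,
$$\sum_ik_ic_i=0,\quad\sum_i|k_i|\le6\quad\Longrightarrow\quad\text{all }k_i=0.\tag{4}$$
Only $O(i^5)$ values are forbidden at step $i$, so $c_i=O(i^5)$.

Put $d=c_\nu$, and choose signs $\sigma_e=\pm1$ whose sum is $-1$ or $-2$. Define
$$H(\zeta)=\sum_{i=1}^\nu\zeta^{c_i},\qquad E_e(\zeta)=\zeta^{7dc_e}(\zeta^{-c_i}+\zeta^{-c_j})\quad\text{for }e=\{i,j\},$$
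$$P=-1+\sum_e\sigma_eE_e,\qquad D=\deg P+d,\qquad L=100D^2,\qquad N=L+d+1,$$
$$p=\zeta^L+P,\qquad u^\circ=H+\sum_{\sigma_e=-1}\bigl(E_eH-\zeta^{7dc_e}\bigr),\qquad s=u^\circ(1)+\kappa\,p(1).$$
By (4), $E_eH$ has coefficient $2$ at $\zeta^{7dc_e}$ and binary coefficients elsewhere. Thus $u^\circ$ is binary of degree at most $D$. Since $P(1)\in\{-3,-5\}$, we have $s\le D+1$.

On $[e^{-2/L},e^{2/L}]$,
$$|P(\zeta)-P(1)|\le4D^2/L=0.04.\tag{5}$$
Hence $p$ changes sign between $e^{1/L}$ and $e^{1.8/L}$. Fix a root $\lambda$ in this interval. Then $1<N\ln\lambda<1.82$.

**Lemma 1.** The binary polynomials $u$ of degree less than $N$ with
$$u(1)=s,\qquad u(\lambda)=u^\circ(\lambda)\tag{6}$$
are exactly the polynomials $u^\circ+p\sum_{i\in I}\zeta^{c_i}$, where $I$ is an independent set of size $\kappa$.

*Proof.* **Step 1: the exponents of $p$.** Let $\mathcal S$ be their set. We claim that two sums of three elements of $\mathcal S$ are equal only if the summands agree up to order.

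Take an integer relation $\sum_{a\in\mathcal S}k_aa=0$ with $\sum k_a=0$ and $\sum|k_a|\le6$. Since $L>6D$, we have $k_L=0$. Writing $k_{e,i}$ for the coefficient of $7dc_e-c_i$, we obtain
$$7d\sum_{e=\{i,j\}}(k_{e,i}+k_{e,j})c_e=\sum_i\Bigl(\sum_{e\ni i}k_{e,i}\Bigr)c_i.$$
The right side has modulus at most $6d$, so both sides vanish. By (4), every expression in parentheses vanishes. The edges with nonzero coefficients therefore form a subgraph with at most three edges and no vertex of degree one. There are no triangles, so this subgraph is empty. Then $k_0=0$ as well, and the claim follows.

**Step 2: the factors of $p$.** Write $p=fg$, where $f$ is the minimal polynomial of $\lambda$. Both factors are monic with integer coefficients. We show that $\deg g<2D$, using the reversal argument of Ljunggren [9].

The polynomial $\tilde p=fg^*$ satisfies $\tilde p(\zeta)\tilde p(1/\zeta)=p(\zeta)p(1/\zeta)$. Let $r=|\mathcal S|$. This product has constant term $r$ and, by Step 1, exactly $r(r-1)$ other terms. So the squares of the coefficients of $\tilde p$ sum to $r$, and $\tilde p$ has at least $r$ terms. It therefore has exactly $r$ terms, with coefficients $\pm1$. Its exponent set $\tilde{\mathcal S}$ has the same nonzero differences as $\mathcal S$, each occurring once.

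Since $0\in\tilde{\mathcal S}$, every nonzero element of $\tilde{\mathcal S}$ is $a-b$ for a unique pair $(a,b)\in\mathcal S^2$. The difference of two such elements $a-b$ and $a'-b'$ is again some $a''-b''$. By Step 1, $\{a,b',b''\}=\{b,a',a''\}$ as multisets, which forces $a=a'$ or $b=b'$. It follows that all the pairs have the same first entry, or all have the same second entry. Hence $\tilde{\mathcal S}$ is $\mathcal S$ or $L-\mathcal S$. Comparing coefficients in the product gives $\tilde p=\pm p$ or $\tilde p=\pm p^*$.

In the second case $f=\pm f^*$, so $p(1/\lambda)=0$. Then $P(\lambda)P(1/\lambda)=1$, contrary to (5). Thus $g=\pm g^*$, and $g$ divides both $p$ and $p^*$. Modulo $g$, we have $P(\zeta)\equiv-\zeta^L$ and $P(1/\zeta)\equiv-\zeta^{-L}$. So $g$ divides $PP^*-\zeta^{\deg P}$, which has degree $2\deg P<2D$.

**Step 3: the solutions.** Let a binary $u$ satisfy (6). Expand $h=(u-u^\circ)/p$ at infinity as $\sum_{k\le d}h_k\zeta^k$. Comparing coefficients in $u-u^\circ=\zeta^Lh+Ph$ gives $u[k]=h_{k-L}$ for $D<k<N$. Thus $h_k$ is binary for $D-L<k\le d$, with at most $s\le D+1$ ones. In particular, $2D$ consecutive coefficients of negative index vanish.

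Since $f$ divides $u-u^\circ$, the product $gh$ is a polynomial. The coefficients of negative index therefore satisfy a linear recurrence of order $\deg g<2D$. It can be run in both directions because $g(0)\ne0$. All these coefficients vanish, so $h$ is a binary polynomial of degree at most $d$.

For any polynomial $h$ of degree at most $d$,
$$u^\circ+ph=\zeta^Lh+(H-h)+\sum_{\sigma_e=1}E_eh+\sum_{\sigma_e=-1}\bigl(E_e(H-h)-\zeta^{7dc_e}\bigr),$$
and the summands occupy disjoint ranges of exponents. The first two are binary exactly when $h=\sum_ix_i\zeta^{c_i}$ with binary $x_i$. In that case, the summand of the edge $e=\{i,j\}$ has coefficient $x_i+x_j$ or $1-x_i-x_j$ at $\zeta^{7dc_e}$, and binary coefficients elsewhere. It is binary exactly when $x_i+x_j\le1$. Finally, $u(1)=s$ means $\sum_ix_i=\kappa$, since $p(1)\ne0$. This proves both inclusions. ∎

**Theorem 1 (hardness for one plant).** Fix $\psi$ satisfying Assumption 1. Consider the system (3), with data $(\rho,x_0,N)$ whose horizon $T=N\ln\rho$ lies in $(1,2)$. It is NP-hard to compute a vector within $1/4$, in every entry, of a global minimizer of Problem 2. It is also NP-hard to decide whether $\mathrm{OPT}\le s$ for a given $s$.

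*Proof.* Use the construction above. All roots of $p$ have modulus less than two. For binary $u$, the conjugates of the algebraic integer $u(\lambda)-u^\circ(\lambda)$ thus have modulus less than $2^N$. Taking its norm gives
$$u(\lambda)=u^\circ(\lambda)\quad\text{or}\quad|u(\lambda)-u^\circ(\lambda)|\ge2^{-N^2}.\tag{7}$$

Put $c=\min\{1,2\psi(1/2)-1\}$. Fix an integer $C_1\ge(2C+1)/c$, and let $\delta=2^{-2N^2}/C_1$. By root isolation, compute in polynomial time a rational $\rho\ge\lambda$ with $\rho^k-\lambda^k\le\delta^2$ for all $k\le N$. Then $e<\rho^N<7$. Choose $x_0$ so that the terminal condition is
$$u(1)=(1-\delta)s,\qquad u(\rho)=(1-\delta)u^\circ(\rho).\tag{8}$$

Suppose that an independent set of size $\kappa$ exists. The corresponding $u$ of Lemma 1 has at least $\nu\ge2$ ones, and $|u(\rho)-u^\circ(\rho)|\le N\delta^2$. Take two indices $a\ne b$ in its support. Since $|\rho^a-\rho^b|\ge1/N$, the polynomial $(1-\delta)u+\tau(\zeta^a-\zeta^b)$ satisfies (8) for some $|\tau|\le N^2\delta^2\le\delta$. Its $s$ nonzero coefficients lie in $[1-2\delta,1]$. So there is a feasible $z$ with $\|z\|_{\ell^0}=s$ and
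$$J(z)\le s(1+2C\delta).\tag{9}$$

Conversely, let a feasible $z=(v,w)$ satisfy (9). Concavity gives $\psi(y)-y\ge c\min\{y,1-y\}$. Subtracting the first equation of (8) from (9) yields
$$c\sum_k\min\{v[k],1-v[k]\}+\sum_kw[k]\le(2C+1)N\delta.$$
Hence $z$ is within $\ell^1$ distance $N2^{-2N^2}$ of $(\hat u,0)$ for a binary $\hat u$. From (8),
$$|\hat u(1)-s|<1,\qquad|\hat u(\lambda)-u^\circ(\lambda)|\le15N2^{-2N^2}<2^{-N^2}.$$
By (7), $\hat u$ satisfies (6), and Lemma 1 gives an independent set of size $\kappa$.

The graph problem is therefore decided as follows. If (2) is infeasible, answer no. Otherwise, round an approximate global minimizer and test whether it has the form in Lemma 1. For $J=\|\cdot\|_{\ell^0}$, the two directions also show that $\mathrm{OPT}\le s$ exactly when the independent set exists. ∎

**Remark 2.** Unless $\mathrm P=\mathrm{NP}$, no penalty satisfying Assumption 1 makes the DC algorithm reach a global minimizer in polynomial time on all instances. The result concerns exact optimality, and $\rho$ and $x_0$ have polynomially many digits.

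### B. The Best Polynomial-time Guarantee

We next improve Proposition 1. The idea is to construct two feasible inputs together. They will have at most $2\,\mathrm{OPT}+n$ nonzero entries in total, so one of them has excess at most $n/2$.

Fix $n$, and define the constants
$$K=n2^{n+1},\qquad R=4^{nK},\qquad K'=(n+1)R,\qquad\epsilon=1/(RK').$$
For a set $X$ of at most $nK$ indices, let $V_X=\operatorname{span}\{a_k:k\in X\}$, with the norm
$$\|y\|_X\triangleq\min\Bigl\{2\max_k|t_k|:\ y=\sum_{k\in X}t_ka_k\Bigr\}.$$
A *wall* is an affine hyperplane of $V_X$ of the form $\sum_{k\in X_1}a_k+\operatorname{span}\{a_k:k\in X_2\}$, with $X_1,X_2\subset X$. There are at most $R$ walls. For each wall $H$, fix a nonzero rational linear functional $\pi_H$ on $V_X$ that is constant on $H$.

**Lemma 2 (splitting).** Let $I$ be an index set disjoint from $X$, and let $e\in V_X$ be rational. Suppose that:

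- (a) $\|e\|_X\le1/2$, and every $k\in I$ satisfies $a_k\in V_X$ and $\|a_k\|_X\le1/(2n)$.
- (b) For each wall $H$ with $\pi_H(e)\ne0$, we are given $K'$ pairs $(k,l)$ of indices in $I$ with $\|a_k-a_l\|_X\le\epsilon$ and $\pi_H(a_k-a_l)\ge|\pi_H(e)|/n$. All pairs, over all walls, are disjoint.

Then one can compute in polynomial time $z,z'\in[0,1]^M$, supported in $X\cup I$, such that
$$\Phi z=\Phi z'=\frac12\Bigl(\sum_{k\in X\cup I}a_k+e\Bigr),\qquad\|z\|_{\ell^0}+\|z'\|_{\ell^0}\le|X|+|I|+n.$$

*Proof.* We choose signs $s_k=\pm1$ for $k\in I$, and put
$$\sigma=\sum_{k\in X}a_k,\qquad\xi=\frac12\Bigl(\sigma+e+\sum_{k\in I}s_ka_k\Bigr).$$
On the unpaired indices, take a vertex of $\{s:|s_k|\le1,\ \sum s_ka_k=0\}$. At most $n$ entries differ from $\pm1$. Rounding them to nearest signs gives a signed sum of norm at most $1/2$. In each pair we will take $s_l=-s_k$, so the pairs contribute norm at most $RK'\epsilon=1$. Therefore $\|\xi-\sigma/2\|_X\le1$, which means that
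$$\xi=\sum_{k\in X}t_ka_k\quad\text{for some }t\in[0,1]^X.\tag{10}$$

For each wall $H$ in (b), choose $j_H\in\{0,\dots,K'\}$. Set $s_k=1$ in its first $j_H$ pairs $(k,l)$, and $s_k=-1$ in the others. Increasing $j_H$ by one increases $\pi_H(\xi)$ by at least $|\pi_H(e)|/n$. The segment from $\xi$ to $\xi-e$ meets $H$ only when $\pi_H(\xi)$ lies in a fixed interval of length $|\pi_H(e)|$. With the other choices fixed, this happens for at most $n+1$ values of $j_H$. Since $R(n+1)<K'+1$, some choice makes the segment avoid all walls in (b). The number of choices is bounded in terms of $n$, so we can try them all.

Take a vertex solution $t$ of (10). It is binary outside a set $Y\subset X$ whose columns form a basis of $V_X$. Follow the segment by changing only the coordinates in $Y$. For $k\in Y$, the conditions $t_k=0$ and $t_k=1$ describe two walls. If $t_k$ varies along the segment, both walls occur in (b) and are avoided. Thus all coordinates stay in $[0,1]$, and
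$$\xi-e=\sum_{k\in X}t'_ka_k,\qquad t'\in[0,1]^X,\qquad t'_k=t_k\ \text{ for }k\notin Y.$$

Define
$$(z_k,z'_k)=\begin{cases}\bigl((1-s_k)/2,\ (1+s_k)/2\bigr),&k\in I,\\(t_k,\ 1-t'_k),&k\in X.\end{cases}$$
Substitution gives the required equations. Each index of $X\cup I$ outside $Y$ lies in exactly one of the two supports, and $|Y|\le n$. ∎

The following is the main result.

**Theorem 2 (sharp threshold).** Fix $n\ge2$.

1. There is a deterministic polynomial-time algorithm that, for any rational $\Phi$ with $n$ rows and any rational $b$ for which (2) is feasible, returns a solution of (2) with excess at most $\lfloor n/2\rfloor$.
2. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees excess at most $\lfloor n/2\rfloor-1$, even for single-input discrete-time systems of dimension $n$.

*Proof of 1.* Restrict (2) to an optimal support and take a vertex. This gives a sparsest solution with at most $n$ fractional entries. We enumerate all index sets $F$ with $|F|\le n$ and all integers $s\in[0,M]$, and put
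$$Q_0=\Bigl\{z\in[0,1]^M:\ \Phi z=b,\ \sum_{k\notin F}z_k\le s\Bigr\}.$$
Call a polytope *barren* if none of its points is binary outside $F$. Call a solution of (2) *good* if it has at most $|F|+s+n/2$ nonzero entries. For some choice with $|F|+s=\mathrm{OPT}$, the polytope $Q_0$ is not barren. It suffices to find a good solution for that choice, and to output the sparsest solution found overall.

We describe a recursive procedure on two polytopes $Q,Q'\subset Q_0$. Each call either returns a good solution or correctly names one of its two polytopes as barren. The procedure keeps a *pool* of indices. Every coordinate outside $F$ and the pool is fixed to a binary value in each polytope. Initially $Q=Q'=Q_0$ and the pool is the complement of $F$. If $Q_0$ is not barren, the initial call must return a good solution.

**Examining an index.** To *examine* $k$, remove it from the pool. Write $Q^i=Q\cap\{z_k=i\}$, and likewise for $Q'$. Make two recursive calls, on $(Q^0,Q'^1)$ and on $(Q^1,Q'^0)$. Inside these calls, $k$ is said to be *split*. If either call returns a good solution, return it. Otherwise there are two cases.

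- Both calls name their first polytope, or both name their second. Then $Q$ or $Q'$, respectively, is barren, and we report this.
- The calls show that $Q^i$ and $Q'^i$ are barren for the same $i$. Replace $(Q,Q')$ by $(Q^{1-i},Q'^{1-i})$ and continue in the current call. This loses no point that is binary outside $F$.

The procedure follows the four steps below. A recursive call resumes the steps at the point where it was made.

**Step 1: large columns.** Perform $K$ rounds. In a round, repeatedly examine the pool index whose column is farthest, in Euclidean distance, from the span of the columns split so far in that round. End the round when all pool columns lie in this span. Let $X$ be the set of all indices split in Step 1. Then $|X|\le nK$.

Let $g_1,\dots,g_r$ be the columns split in one round, in order. Let $a=\sum_i\alpha_ig_i$ be a column that stays in the pool. Let $q_i$ be the Gram–Schmidt vectors of the $g_i$. By the greedy rule, $|q_i^\top a|$ and all $|q_i^\top g_j|$ are at most $|q_i^\top g_i|$, which is nonzero. Hence $|\alpha_i|\le1+\sum_{j>i}|\alpha_j|$, and so $|\alpha_i|\le2^{n-1}$. Averaging the representations from the $K$ rounds gives
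$$a_k\in V_X,\qquad\|a_k\|_X\le2^n/K=1/(2n)\tag{11}$$
for every $k$ in the pool at the end of Step 1.

**Step 2: cell counts.** Partition the pool into *cells* whose columns have $\|\cdot\|_X$-diameter at most $\epsilon$. A maximal $\epsilon/2$-separated set of columns yields at most $(1+4/\epsilon)^n$ cells.

Let $c$ assign an integer in $[0,M]$ to each cell. Let $Q_c$ be the part of $Q$ where the sum of the $z_k$ over each cell has the assigned value. Make a recursive call on $(Q_c,Q'_{c'})$ for every pair $(c,c')$. If none returns a good solution, then every $Q_c$ or every $Q'_{c'}$ has been named as barren, since otherwise some call named neither polytope. Report $Q$ or $Q'$ accordingly.

**Step 3: pairs.** For each wall $H$ and each cell, repeat the following $K'$ times, as long as the cell contains pool indices. Examine its pool indices in decreasing order of $\pi_H(a_k)$ until an index $k$ is split. Then examine them in increasing order until an index $l$ is split. Record the pair $(k,l)$. By construction,
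$$\pi_H(a_k-a_l)\ge|\pi_H(a_i-a_j)|\tag{12}$$
for all $i,j$ of that cell that stay in the pool.

**Step 4: rounding.** Use linear programming to find $y\in Q$ and $y'\in Q'$. If a polytope is empty, report it as barren. Otherwise put $\omega=y+y'$, so that $\Phi\omega=2b$.

The sum of $\omega_k$ over the remaining pool indices of any cell is an integer. Vary the pool entries within $[\lfloor\omega_k\rfloor,\lceil\omega_k\rceil]$, preserving these sums and $\Phi\omega$, and move to a vertex. Suppose that $f$ pool entries are then fractional, and that they lie in $g$ cells. The vertex property gives $f\le n+g$, and integrality of the sums gives $f\ge2g$. Thus $f\le2n$.

Round these entries to neighboring integers, preserving the sum in each cell. Call the result $\hat\omega$. It takes values in $\{0,1,2\}$ outside $F$, and $\sum_{k\notin F}\hat\omega_k\le2s$. The total increase equals the total decrease, so each is at most $f/2\le n$. Hence
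$$e\triangleq2b-\Phi\hat\omega$$
is a nonnegative combination, of total weight at most $n$, of differences $a_i-a_j$ with $i,j$ remaining pool indices of a common cell.

Let $I=\{k\notin F\cup X:\hat\omega_k=1\}$. An examined index has $\hat\omega_k=1$ exactly when it is split. So $I$ contains the recorded pairs and lies in the pool left by Step 1. Condition (a) of Lemma 2 follows from (11) and $\|e\|_X\le n\epsilon\le1/2$. If $\pi_H(e)\ne0$, some cell has remaining indices $i,j$ with $|\pi_H(a_i-a_j)|\ge|\pi_H(e)|/n$. This cell was never exhausted, so it supplied $K'$ pairs for $H$. By (12), they satisfy (b).

Take $z,z'$ from Lemma 2. In both vectors, set entry $k$ to $\hat\omega_k/2$ for every $k\notin X\cup I$. Both vectors now satisfy (2), and
$$\|z\|_{\ell^0}+\|z'\|_{\ell^0}\le2|F|+\sum_{k\notin F}\hat\omega_k+n\le2(|F|+s)+n.$$
One of them is good, and we return it.

**Running time.** The recursion deepens only when an index is split, and once in Step 2. Its depth is at most $nK+1+2K'R(1+4/\epsilon)^n$, which depends only on $n$. Each call makes polynomially many direct calls and solves linear programs of polynomial bit length. The total time is polynomial. ∎

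*Proof of 2.* Let $r=\lfloor n/2\rfloor$, and take an instance of Theorem 1. Consider the single-input system
$$x[k+r]=A_dx[k]+B_du[k]$$
with state $(x[k],\dots,x[k+r-1])$, initial state $(x_0,\dots,x_0)$, and $rN$ steps. If $n$ is odd, add a coordinate that stays zero. This system consists of $r$ independent interleaved copies of (3). Its optimum is at most $rs$ if $\mathrm{OPT}\le s$. Otherwise it is infeasible or its optimum is at least $rs+r$. A solution with excess at most $r-1$ distinguishes these cases. ∎

**Remark 3.** The enumeration of $F$ also appears in [7], and the choice of the unpaired signs in Lemma 2 is a classical vector balancing argument [10]. A threshold of one half occurs in [11] for a different question, the existence of small Pareto approximations that are exact in some objectives. The exponent in Theorem 2 is far too large for practical use. The theorem identifies the limit for all polynomial-time methods.

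### C. Computation without Discretization

We return to Problem 1. Rescale time so that $T=1$. Let $f_1(t),\dots,f_{2m}(t)$ be the columns of $e^{-At}[B,\ -B]$. For $p\in\mathbb R^n$ and $\eta>0$, define
$$h_i^p(t)\triangleq p^\top f_i(t)-1-\eta t^n,\qquad\Theta(p)\triangleq p^\top x_0+\sum_{i=1}^{2m}\int_0^1\max\{h_i^p(t),0\}\,dt.$$
The function $\Theta$ is convex. Optimizing over the adjoint vector is classical [12]. The term $\eta t^n$ selects a sparse control when normality fails.

**Algorithm 1.** Given a radius $R$ and a weight $\eta$:

1. Approximately minimize $\Theta$ over $\|p\|\le R$.
2. Approximate the indicator $z_i^p$ of $\{h_i^p>0\}$ by a binary function $z_i$ with rational switching times.
3. Return $u_j=z_j-z_{m+j}$ for $j=1,\dots,m$.

**Theorem 3 (continuous time).** Let $A,B,x_0,T$ be rational, and suppose that a feasible input exists. Let $S$ be the bit length of the data plus $\lceil\|A\|T\rceil$, and let $V$ be the optimal value of Problem 1. For $\varepsilon\in(0,1/2)$, the parameters of Algorithm 1 can be chosen so that its output satisfies $\|u\|_{L^0}\le V+\varepsilon$ and either prescribed one of the following.

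1. There is a maximum hands-off control $\hat u$ for an initial state within $\varepsilon$ of $x_0$ such that $\|u-\hat u\|_{L^0}\le\varepsilon$. The running time is $\operatorname{poly}(S,\log(1/\varepsilon))$.
2. There is a maximum hands-off control $u^*$ for $x_0$ itself such that $\|u-u^*\|_{L^0}\le\varepsilon$. The running time is $(2n)^{O(\min\{m,n\})}\operatorname{poly}(S,\log(1/\varepsilon))$.

*Proof.* The proof is given in the Appendix. ∎

**Remark 4.** The bounds contain no condition number. In particular, $x_0$ may lie on the boundary of the set of states that can be steered to zero.

## IV. Example

First, let $N=1$, $A_d=I$, $B_d=[\mathbf 1,\ (n+1)I]$ and $x_0=-\mathbf 1$, where $\mathbf 1$ is the vector of ones. The feasible inputs are
$$u=\Bigl(\tau,\ \frac{1-\tau}{n+1},\dots,\frac{1-\tau}{n+1}\Bigr),\qquad|\tau|\le1.$$
The unique $\ell^1$ minimizer has $\tau=0$ and $n$ nonzero entries, whereas $\tau=1$ gives one nonzero entry. So the worst-case excess of the $\ell^1$ vertex method is exactly $n-1$. By Theorem 2, this guarantee can be improved for every fixed $n\ge3$. For $n=2$ it is best possible unless $\mathrm P=\mathrm{NP}$.

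Second, consider the example of [5]: the double integrator with $x_0=(1,-1)^\top$ and $T=5$. Keeping the original time scale, we have $f_1(t)=(-t,1)^\top$, and feasibility means $\int u\,dt=\int tu\,dt=1$. For $\eta\in(0,1)$ and $p=(-2\eta,\ 1-3\eta/4)^\top$,
$$h_1^p(t)=-\eta(t-\tfrac12)(t-\tfrac32),\qquad h_2^p(t)<0.$$
The resulting input is a unit pulse on $[1/2,3/2]$. It is feasible, so the gradient of $\Theta$ vanishes at $p$. It is a maximum hands-off control because every feasible input satisfies $\|u\|_{L^0}\ge\int u\,dt=1$.

## V. Conclusion

For discrete-time systems of a fixed dimension $n\ge2$, the best excess that can be guaranteed in polynomial time is $\lfloor n/2\rfloor$ unless $\mathrm P=\mathrm{NP}$, against $n-1$ for the $\ell^1$ method. Exact minimization of the discretized non-convex problems is NP-hard already for a vehicle with drag. The continuous-time problem can nevertheless be approximated globally, in the sense of Theorem 3, by one convex problem in $n$ variables.

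Two questions remain open. The first is whether the excess $\lfloor n/2\rfloor$ can be attained with a practical running time. The second is whether the exponential factor in part 2 of Theorem 3 can be removed.

## Appendix: Proof of Theorem 3

Take $T=1$; rescaling changes the data length and $\log(1/\varepsilon)$ only polynomially. For measurable $z:[0,1]\to[0,1]^{2m}$, put
$$\mathcal Lz=\sum_i\int f_iz_i,\qquad\mathcal Cz=\sum_i\int z_i,\qquad\mathcal Wz=\sum_i\int t^nz_i,$$
and let $\operatorname{dist}(z,z')=\max_i\|z_i-z_i'\|_{L^1}$.

A binary minimizer $z$ of $\mathcal C$ subject to $\mathcal Lz=-x$ gives a maximum hands-off control $u$ for the initial state $x$. Indeed, every feasible $u'$ satisfies
$$\|u\|_{L^0}\le\mathcal Cz\le\|u'\|_{L^1}\le\|u'\|_{L^0}.\tag{13}$$

### A. Two estimates

Let $\mathcal E$ be the real solution space of the differential equation with characteristic polynomial $\zeta^{n+1}\det(\zeta I+A)$. It has dimension $d=2n+1$, and contains $1$, $t^n$ and the components of all $f_i$. The *jet* of $h\in\mathcal E$ is $(h(0),\dots,h^{(d-1)}(0))$, and $|h|_*$ denotes its norm. Let $e_k$ be the basis of $\mathcal E$ with unit jets, and put $\mathcal M\varphi=(\int e_k\varphi)_k$. Set $q=d+1$.

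The jets of $1$, $t^n$ and the components of $f_i$ are rational of polynomial bit length. Fix $\Gamma=2^{\operatorname{poly}(S)}\ge4$ large enough for Lemma 3 below and for the following facts, which come from Gronwall's inequality and Cramer's rule.

- Every $h\in\mathcal E$ satisfies $\max_{[0,1]}|h|\le\Gamma|h|_*$.
- Each matrix assembled below from these jets has norm at most $\Gamma$. Each $y$ in its range has a preimage of norm at most $\Gamma\|y\|$.
- A vector assembled from these jets lies in such a range or at distance at least $1/\Gamma$ from it.

A linear combination of the components of $f_i$ solves an equation of order $n$, so it cannot be a polynomial of degree $n$. Hence $t^n$ is not in the span of $1$ and those components. It follows that
$$|h_i^p|_*\ge\eta/\Gamma\quad\text{for all }p.\tag{14}$$

The first estimate is a standard inequality of Remez type, with the constants that we need.

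**Lemma 3.** Let $\omega:[0,1]\to[0,1]$ be measurable, with $\int\omega\ge r>0$.

- (a) Every $h\in\mathcal E$ satisfies $\int\omega|h|\ge(r/\Gamma)^q|h|_*$.
- (b) Every $y$ with $\|y\|\le(r/\Gamma)^q$ equals $\mathcal M\varphi$ for some $\varphi$ with $|\varphi|\le\omega$.

*Proof.* Let $h\ne0$, $\kappa=d\lceil\max\{1,\|A\|\}\rceil$ and $v=(\kappa^{-i}h^{(i)})_{i<d}$. The differential equation gives $\|v'\|\le d\kappa\|v\|$. Hence $\|v(t)\|\ge2\alpha$, where $\alpha=e^{-d\kappa}\kappa^{-d}|h|_*/2$.

Divide $[0,1]$ into $4d\kappa$ equal intervals. On each, $v$ changes by less than half its initial norm. So some $i<d$ satisfies $|h^{(i)}|\ge\alpha$ throughout that interval. Suppose that $\tau<\alpha$ and that $\{|h|\le\tau\}$ has measure at least $\ell$ there. Then $i\ge1$, and this set contains $i+1$ points with gaps at least $\ell/i$. Their divided difference gives $\alpha\le\tau(2i/\ell)^i$.

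Take $\ell=r/(8d\kappa)$ and $\tau=\alpha(\ell/(2d))^d$. The last inequality then fails, so $\{|h|\le\tau\}$ has total measure at most $r/2$. Thus $\int\omega|h|\ge r\tau/2$, which gives (a).

The compact convex set $\{\mathcal M\varphi:|\varphi|\le\omega\}$ has support function $c\mapsto\int\omega|\sum_kc_ke_k|$. So (b) follows from (a), after multiplying $\Gamma$ by $d$. ∎

Among the solutions of $\mathcal Lz=-x_0$, minimize first $\mathcal C$ and then $\mathcal W$. A minimizer $z^*$ exists by weak compactness. It is binary: otherwise Lemma 3(b), with $\omega=\min\{z_i^*,1-z_i^*\}$, would lower $\mathcal W$ while preserving $\mathcal L$ and $\mathcal C$. It is unique, because the minimizers form a convex set of binary functions. By (13), it gives a maximum hands-off control $u^*$, and $\mathcal Wz^*\le\mathcal Cz^*=V\le m$.

The second estimate is a Hölder error bound, of the kind known for semidefinite constraints [13]. Let $k=\min\{2m,n+2\}$. For $\gamma\in(0,1)$, define
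$$r_0=\gamma,\qquad r_{l+1}=\gamma\,\Gamma^{-4}(r_l/\Gamma)^q,\qquad\beta(\gamma)=r_{k+1}.$$

**Lemma 4.** Let $G$ be $\mathcal L$, $(\mathcal L,\mathcal C)$ or $(\mathcal L,\mathcal C,\mathcal W)$. If $\|Gz-Gz'\|\le\beta(\gamma)$, there is $w$ with values in $[0,1]^{2m}$ such that $Gw=Gz'$ and $\operatorname{dist}(w,z)\le\gamma$.

*Proof.* Write $Gz=\sum_iG_i\mathcal Mz_i$, where the rows of $G_i$ are jets. Put
$$I_l=\{i:\|z_i-z_i'\|_{L^1}\ge r_l\},\qquad Y_l=\sum_{i\in I_l}\operatorname{range}G_i.$$
These spaces increase with $l$, and do so strictly at most $k$ times. Choose $l\le k$ with $Y_l=Y_{l+1}$.

Set $w_i=z_i+\frac\gamma2(z_i'-z_i)$ for $i\in I_{l+1}$, and $w_i=z_i'$ otherwise. The residual
$$Gz'-Gw=(1-\tfrac\gamma2)\sum_{i\in I_{l+1}}G_i\mathcal M(z_i'-z_i)$$
lies in $Y_l$. Its norm is at most $\beta(\gamma)+\Gamma^2r_{l+1}\le2\Gamma^2r_{l+1}$. It therefore equals $\sum_{i\in I_l}G_iy_i$ with $\|y_i\|\le\frac\gamma2(r_l/\Gamma)^q$.

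By Lemma 3(b), $y_i=\mathcal M\varphi_i$ with $|\varphi_i|\le\frac\gamma2|z_i'-z_i|$. Add $\varphi_i$ to $w_i$ for $i\in I_l$. Now $Gw=Gz'$, and each $w_i$ lies between $z_i$ and $z_i'$. Moreover $\|w_i-z_i\|_{L^1}\le\gamma$ for every $i$. ∎

### B. Accuracy and cost of Algorithm 1

Let $R\ge1$ and $\eta,r\in(0,1)$. Let $z^\circ$ minimize
$$\mathcal F(z)=\mathcal Cz+\eta\mathcal Wz+R\|\mathcal Lz+x_0\|_{\ell^1}.$$
Comparison with $z^*$ gives
$$\mathcal Cz^\circ+\eta\mathcal Wz^\circ\le V+\eta\mathcal Wz^*,\qquad\|\mathcal Lz^\circ+x_0\|\le2m/R.\tag{15}$$

Put $\Lambda(z,p)=\mathcal Cz+\eta\mathcal Wz-p^\top(\mathcal Lz+x_0)$. Its maximum over $\|p\|\le R$ is $\mathcal F(z)$, and its minimum over $z$ is $-\Theta(p)$. The minimax theorem gives $\mathcal F(z^\circ)=-\min\Theta$, where the minimum is over the cube. For $p$ in the cube,
$$\sum_i\int|h_i^p|\,|z_i^\circ-z_i^p|=\Lambda(z^\circ,p)+\Theta(p)\le\Theta(p)-\min\Theta.$$
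If the right side is less than $(r/\Gamma)^q\eta/\Gamma$, then (14) and Lemma 3(a) give $\operatorname{dist}(z^p,z^\circ)\le r$.

To evaluate $\Theta$, replace $e^{-At}$ by a Taylor polynomial, isolate the real roots of the resulting rational polynomials [14], and integrate between the roots. This takes time polynomial in $S$, the length of $p$ and the number of requested digits. Also, $\Theta$ has Lipschitz constant $2^{\operatorname{poly}(S)}$. The ellipsoid method minimizes a convex function with these properties over the cube, to within $\delta$, in time polynomial in $S$ and $\log(R/\delta)$ [15, Theorem 4.3.13].

Applying Lemma 3(a) to indicator functions shows that
$$\{t:|h(t)|<(r/\Gamma)^q|h|_*\}\ \text{ has measure at most }r.\tag{16}$$
By (14) and (16), the same Taylor approximation and root isolation locate the sets $\{h_i^p>0\}$ up to any prescribed measure. Algorithm 1 therefore finds $p$ and $z$ with
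$$\operatorname{dist}(z,z^p)\le r,\qquad\operatorname{dist}(z^p,z^\circ)\le r\tag{17}$$
in time polynomial in $S$ and $\log(R/(\eta r))$.

### C. Proof of part 1

Choose
$$r=\frac{\varepsilon}{16m\Gamma^2},\qquad R=\frac{4m}\varepsilon,\qquad\theta=\Gamma^{-4}(r/\Gamma)^q,\qquad\eta=r\theta^{2m}.$$
Their logarithms have polynomial size. Put $g_i=p^\top f_i-1$. One of the $2m+1$ intervals $(\eta\theta^{-j},\eta\theta^{-j-1})$, $0\le j\le2m$, contains none of the numbers $|g_i|_*$. Call it $(\tau,\tau/\theta)$, and let $I=\{i:|g_i|_*\le\tau\}$.

The identities $\hat p^\top f_i\equiv1$ for $i\in I$ form a linear system in the jets. The vector $p$ solves it up to an error $\tau\le r<1/\Gamma$. Hence it has an exact solution with $\|\hat p-p\|\le\Gamma\tau$. Put $\hat g_i=\hat p^\top f_i-1$. Define $\hat z_i=z_i^p$ for $i\in I$, and let $\hat z_i$ be the indicator of $\{\hat g_i>0\}$ otherwise.

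Since $\hat g_i\equiv0$ for $i\in I$, the binary function $\hat z$ maximizes $\hat p^\top\mathcal L-\mathcal C$. By (13), it gives a maximum hands-off control $\hat u$ for the initial state $-\mathcal L\hat z$.

For $i\notin I$, both $h_i^p$ and $\hat g_i$ differ pointwise from $g_i$ by at most $\Gamma^3\tau<(r/\Gamma)^q|g_i|_*$. So (16) gives $\operatorname{dist}(\hat z,z^p)\le r$. Together with (15) and (17), this yields
$$\|\mathcal L\hat z+x_0\|\le\tfrac\varepsilon2+4m\Gamma^2r\le\varepsilon,\qquad\|u-\hat u\|_{L^0}\le4mr\le\varepsilon,$$
and $\|u\|_{L^0}\le V+\eta m+4mr\le V+\varepsilon$. ∎

### D. Proof of part 2

Choose
$$r=\frac\varepsilon{10m},\qquad\gamma_1=\frac{\beta(r)}{6m},\qquad\eta=\frac{\beta(\gamma_1)}{5m},\qquad\gamma_2=\eta\gamma_1,\qquad R=\frac{2m}{\beta(\gamma_2)}.$$
Their logarithms have size at most $q^{O(k)}\log(\Gamma/\varepsilon)$, which gives the stated running time. We apply Lemma 4 three times, always with $z'=z^*$.

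First take $G=\mathcal L$. By (15), there is $w$ with $\mathcal Lw=-x_0$ and $\operatorname{dist}(w,z^\circ)\le\gamma_2$. It satisfies $\mathcal Cw+\eta\mathcal Ww\le V+\eta\mathcal Wz^*+4m\gamma_2$. Since $\mathcal Cw\ge V$ and $\mathcal Ww\ge0$,
$$0\le\mathcal Cw-V\le5m\eta=\beta(\gamma_1),\qquad\mathcal Ww\le\mathcal Wz^*+4m\gamma_1.$$

Next take $G=(\mathcal L,\mathcal C)$. There is $w'$ with $\mathcal Lw'=-x_0$, $\mathcal Cw'=V$ and $\operatorname{dist}(w',w)\le\gamma_1$. Hence
$$0\le\mathcal Ww'-\mathcal Wz^*\le6m\gamma_1=\beta(r).$$

Finally take $G=(\mathcal L,\mathcal C,\mathcal W)$. By the uniqueness of $z^*$, Lemma 4 gives $\operatorname{dist}(w',z^*)\le r$. With (17), we obtain $\operatorname{dist}(z,z^*)\le5r$. Therefore $\|u-u^*\|_{L^0}\le10mr=\varepsilon$, and so $\|u\|_{L^0}\le V+\varepsilon$. ∎
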